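# Local-Global MCMC without redrawing: one pool of proposals is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

The Explore-Exploit sampler Ex²MCMC draws a pool of independent proposals, selects a point by importance resampling, moves it with a local kernel and discards the rest. We ask what happens if the pool is drawn only once and the moved point is put back into it. We bound the mean squared error of this persistent sampler for every target-invariant local kernel, with no drift, moment or irreducibility assumption. For lazy reversible kernels, the leading term matches, up to a universal constant, a lower bound for all stationary samplers with the same numbers of proposals and local steps. The gain over redrawing can be exponential in the dimension. For separated modes, the exponent of the cost of recovering the mode weights falls from at least the Rényi divergence of order 1/2 to the Chernoff information, and no black-box algorithm can guarantee less. In a Gaussian example where importance sampling costs $e^{dD}$, Ex²MCMC costs at least $e^{dD/2}$ and the persistent sampler costs $e^{dD/4}$.

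## 1 Introduction

Suppose that we want to integrate a function $f$ against a distribution $\pi$ whose normalizing constant is unknown. Two imperfect tools are often available. A local Markov kernel $\mathsf R$ explores each mode of $\pi$ but rarely leaves it. A proposal distribution $\lambda$, such as a normalizing flow, reaches all the modes but fits them poorly in high dimension. Local-global samplers [1, 2] alternate between the two. In particular, Samsonov et al. [1] compose $\mathsf R$ with iterated sampling importance resampling (i-SIR), and prove that the resulting chain, Ex²MCMC, is geometrically ergodic under drift and moment conditions.

Ex²MCMC draws new candidates at every iteration. For i-SIR alone this is unavoidable, since there is no other source of new points. Once a local kernel is present, it is a choice. *Do the candidates need to be redrawn at all?*

We show that they do not, and that redrawing can be very wasteful. With a poor proposal, a global move requires a state of unusually small weight and a candidate of unusually large weight. If the pool is redrawn, these two rare events must occur in the same iteration. If it is kept, a good candidate can wait for the state to come down to its level.

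**Contributions.**

- We bound the error of the persistent sampler for all budgets, all positive weight functions and all invariant kernels. The sampler has no tuning parameter and may be started from the proposal (Theorem 1 and Corollary 2).
- We prove a lower bound that matches the leading term for each target, proposal, lazy reversible kernel and bounded function (Theorem 3).
- For high-dimensional separated modes, we determine the optimal trade-off between proposals and local steps, and show that Ex²MCMC misses it (Theorem 5).

**Notations.** The state space $\mathbb X$ is standard Borel. As in [1], $\pi(\mathrm dx)=w(x)\lambda(\mathrm dx)/\lambda(w)$ for a known function $w:\mathbb X\to(0,\infty)$. The sampler uses only ratios of weights, so in the analysis we take $\lambda(w)=1$. We always assume $\pi\mathsf R=\pi$. We write $\bar f=f-\pi(f)$, $\operatorname{osc}(f)=\sup f-\inf f$, and

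$$
\mathcal E(g)=\frac12\int\pi(\mathrm dx)\,\mathsf R(x,\mathrm dy)\,\{g(y)-g(x)\}^2 .
$$

## 2 Explore-Exploit samplers with a persistent pool

### 2.1 From Ex²MCMC to PEx²MCMC

An iteration of Ex²MCMC forms a pool from the current state and a fixed number of fresh draws from $\lambda$. It selects a member with probability proportional to $w$ and applies a fixed number of steps of $\mathsf R$ to it. Removing the fresh draws gives the following algorithm, which we call persistent Ex²MCMC (PEx²MCMC).

> **Algorithm 1: PEx²MCMC with $N$ proposals and $T$ local steps**
>
> 1. Draw $X_0^1,\dots,X_0^N$ independently from $\lambda$.
> 2. For $k=0,\dots,T-1$:
>    - set $\omega_k^i=w(X_k^i)/\sum_{\ell}w(X_k^\ell)$ and draw $I_k\sim\mathrm{Cat}(\omega_k^1,\dots,\omega_k^N)$;
>    - draw $X_{k+1}^{I_k}\sim\mathsf R(X_k^{I_k},\cdot)$ and leave the other particles unchanged.
> 3. Return $\widehat\pi(f)=T^{-1}\sum_{k=0}^{T-1}\sum_{i=1}^N\omega_k^i f(X_k^i)$.

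We call step 1 the *cold start*. The *warm start* draws $X_0^1$ from $\pi$ instead, and serves for comparison with stationary chains. If the weights are stored in a binary tree of partial sums, an iteration needs one call to $\mathsf R$, one evaluation of $w$ and $f$, and $O(\log N)$ further operations.

If $\mathsf R$ never leaves a mode, the number of particles in each mode never changes, and the chain on pools is reducible. An ergodicity argument therefore cannot explain why the algorithm works.

### 2.2 Accuracy of the persistent sampler

The two budgets enter through a single norm on $\mathcal H=L^2(\pi)\cap L^2(\lambda)$ and its dual:

$$
\|g\|^2=\pi(g^2)+T\,\mathcal E(g)+N\lambda(g^2),\qquad
\sigma^2(h)=\sup_{g\in\mathcal H\setminus\{0\}}\frac{\pi(hg)^2}{\|g\|^2},\qquad
\varepsilon=\sigma^2(1).
$$

Taking $g=\mathbf 1_A$ shows what $\varepsilon\in(0,1]$ detects. It is large if some set of substantial target mass is rarely left in $T$ local steps *and* rarely hit by $N$ proposals.

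**Theorem 1.** *There is a universal constant $C$ such that, for all $N,T\ge1$, all bounded $f$, and either start,*

$$
\mathbb E\big[\{\widehat\pi(f)-\pi(f)\}^2\big]\le C\Big\{\sigma^2(\bar f)+\operatorname{osc}(f)^2\,e^{-1/(40\varepsilon)}\Big\}\le 41\,C\operatorname{osc}(f)^2\,\varepsilon .
\tag{1}
$$

The proof is in Appendix A. Applied to indicators, (1) also shows that the point selected at a uniformly random iteration has a law within $\sqrt{41C\varepsilon}$ of $\pi$ in total variation.

For multimodal targets, $\varepsilon$ is controlled by mixing within the modes.

**A1.** *There are a countable mixture representation $\pi=\sum_jp_j\pi_j$ and $\gamma>0$ such that $\mathcal E(g)\ge\gamma\sum_jp_j\operatorname{Var}_{\pi_j}(g)$ for all $g\in L^2(\pi)$.*

The components may overlap, and the algorithm does not need to know them. For random walk Metropolis, A1 holds with $\gamma$ the infimum of the spectral gaps of the chains that use the same increments and target the $\pi_j$, when this infimum is positive. Indeed, the densities satisfy $\pi(x)\wedge\pi(y)\ge\sum_jp_j\{\pi_j(x)\wedge\pi_j(y)\}$; see [3].

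**Corollary 2.** *Assume A1. Then (1) holds with*

$$
\varepsilon\le\sum_j\frac{p_j}{1+\Omega_j},\qquad\text{where}\quad
\Omega_j=\int\frac{\gamma TN}{\gamma T\,w+N}\,\mathrm d\pi_j .
$$

Within a factor of two, $\Omega_j$ equals $\int\min(\gamma T,N/w)\,\mathrm d\pi_j$. It can be large even when no proposal lands in the typical set of $\pi_j$. It is enough that the proposals and the local chain meet in the tails.

## 3 Optimality

Fix $w$ and a bounded $f$. In this section, an *instance* is a pair $(\lambda,\mathsf R)$ with $\lambda(w)<\infty$, where $\mathsf R$ is reversible for $\pi\propto w\lambda$ and lazy, that is, $\mathsf R(x,\{x\})\ge1/2$.

An *algorithm* knows $w$ and $f$ and receives one free draw from $\pi$. It then adaptively requests draws from $\lambda$, or from $\mathsf R(x,\cdot)$ at points $x$ of its choice. It stops almost surely and returns a bounded estimate $F$ of $\pi(f)$.

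We say that it has *budget $(N,T)$* at an instance if its expected number of draws from $\lambda$ is at most $N$ and, for every measurable $A$,

$$
\mathbb E\big[\text{number of calls to }\mathsf R(x,\cdot)\text{ with }x\in A\big]\le T\,\pi(A).
\tag{2}
$$

Condition (2) holds whenever there are $T$ calls, each made at a $\pi$-distributed point. It thus covers stationary Ex²MCMC, its variants with independent or multiple-try Metropolis moves, warm PEx²MCMC, and any post-processing of their output.

**Theorem 3.** *Fix an instance, and compute $\sigma^2=\sigma^2(\bar f)$ there.*

*(i) If an algorithm has budget $(N,T)$ at this instance and is unbiased on all instances, then $\operatorname{Var}(F)\ge\sigma^2/8$.*

*(ii) There is a second instance, with $\chi^2(\lambda'\|\lambda)\le1/N$ and $\chi^2(\pi'\|\pi)\le1$, such that every algorithm with budget $(N,T)$ at the first has mean squared error at least $\sigma^2/110$ on one of the two.*

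*(iii) Let $A_1,\dots,A_m$ partition $\mathbb X$, with $p_j=\pi(A_j)>0$, and suppose that for some $\gamma\in(0,1/2]$,*

$$
\mathsf R(x,\cdot)=(1-\gamma)\delta_x+\gamma\,\pi(\cdot\mid A_j),\qquad x\in A_j .
\tag{3}
$$

*Then (ii) holds with the bound $\sigma^2\min_jp_j/110$ when (2) is required only for $A=\mathbb X$. The second instance also has the form (3), with the same $\gamma$.*

The proof is in Appendix B. Averages along a stationary chain are unbiased. Hence, by (1) and (i), on every instance the error of PEx²MCMC is at most $8C$ times the variance of stationary Ex²MCMC with the same budgets, however the latter is tuned, plus the exponential term in (1).

That term is harmless for the weights of separated modes. Suppose that $\mathcal E(\mathbf 1_A)=0$. The supremum defining $\varepsilon$ may be restricted to $g\ge0$, and changing the sign of $g$ on $A^c$ preserves its norm. Therefore

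$$
\sigma^2\big(\mathbf 1_A-\pi(A)\big)\ge\min\{\pi(A),\pi(A^c)\}^2\,\varepsilon .
\tag{4}
$$

For such sets, with $\pi(A)$ bounded away from $0$ and $1$, the upper and lower bounds are both of order $\varepsilon$.

## 4 Related Work

Kernels that redraw their candidates are now well understood. Exact rates and orderings are given in [4, 5], and [6] shows that $n$ candidates improve the spectral gap by at most a factor $n$. The acceptance rate of independence samplers is limited by the Rényi divergence of order $1/2$; see for instance [7]. Proposition 4 below is a simple consequence of this mechanism. With proposals alone, the required sample size is characterized in [8, 9, 10]. To our knowledge, no earlier result gives matching bounds in both budgets when the local kernel need not mix between modes.

The invariant law of our pool is the extended target of i-SIR [11, 12], recalled in [1, Appendix A.2] and also used in pseudo-extended MCMC [13]. Selecting a coordinate according to a likelihood ratio, and the associated continuous-time embedding, appear in tempered Gibbs sampling [14]. For $\mathsf R(x,\cdot)=\pi$, our pool kernel is their kernel for $\lambda^{\otimes N}$, with the roles of target and auxiliary law exchanged. We therefore claim no novelty for its invariance. Regenerative samplers [15, 16] also separate leaving a state from finding a new one, but they need a threshold on $w$ whose right scale depends on the normalizing constant. The reweighting method of [17] recovers mode weights from clusters and density estimates, which we do not use.

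The quantity $\Omega_j$ is a version of the overlap count of bridge sampling [18, 19]. Micaletto [20] proves finite-sample upper and lower bounds for normalizing constants in terms of this count, given draws from $\pi$, and extends the upper bounds to chains with a global spectral gap. In our setting neither is available. His lower bound tilts the base measure, in the model of [21]. Ours uses the same idea and also perturbs the kernel. Our upper bound uses the resolvent and forward-backward martingale methods of [22, 23].

## 5 High-dimensional examples

We first record the cost of redrawing.

**Proposition 4.** *Start Ex²MCMC from $\pi$ and run it for a fixed number of iterations, using at most $N$ fresh candidates and $T$ local steps in total. Let $\widehat p$ be the average of $\mathbf 1_A$ over its states, or over its weighted pools. Then*

$$
\mathbb E\big[\{\widehat p-\pi(A)\}^2\big]\ge\pi(A)\pi(A^c)-N\lambda(\sqrt w)^2-4T\,\mathcal E(\mathbf 1_A).
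$$

**Separated modes.** Let $\mu\ne\nu$ be laws on a space $E$, with finite KL divergence in both directions. Let $p,q$ be positive probability vectors of fixed length $m\ge2$, and set

$$
\mathbb X=\{1,\dots,m\}\times E^d,\qquad\pi=p\otimes\mu^{\otimes d},\qquad\lambda=q\otimes\nu^{\otimes d}.
$$

The proposal thus has arbitrary mode weights and makes a fixed error in each coordinate. Assume that $\mathsf R$ never changes the label and satisfies A1 for these modes with $\gamma=e^{-o(d)}$. Define

$$
\psi(v)=\log\int\Big(\frac{\mathrm d\nu}{\mathrm d\mu}\Big)^v\mathrm d\mu,\qquad
\Phi(a,b)=\min_{0\le v\le1}\{(1-v)a+vb+\psi(v)\}.
$$

Let $D_{1/2}=-2\psi(1/2)$ be the Rényi divergence and $D_{\rm Ch}=-\min_{[0,1]}\psi$ the Chernoff information.

**Theorem 5.** *Let $T=\lceil e^{ad}\rceil$ and $N=\lceil e^{bd}\rceil$ with $a,b>0$, and let $d\to\infty$.*

*(i) If $\Phi(a,b)>0$, cold PEx²MCMC has mean squared error at most $e^{-d\Phi(a,b)+o(d)}$, uniformly over $0\le f\le1$.*

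*(ii) If $\Phi(a,b)<0$ and $\mathsf R$ is given by (3), every algorithm that estimates the weight of the first mode with $N$ proposals and $T$ local calls has mean squared error at least $\min_jp_j^3/110-o(1)$ on one of the two instances of Theorem 3(iii).*

*(iii) If $b<D_{1/2}$, then for every $a$ the estimate of $p_1$ from stationary Ex²MCMC has mean squared error at least $p_1(1-p_1)-o(1)$.*

Both results are proved in Appendix C. Since $\Phi(a,a)=a-D_{\rm Ch}$, the optimal exponent of the total cost $N+T$ is $D_{\rm Ch}$. Convexity of $\psi$, with $\psi(0)=\psi(1)=0$, gives

$$
D_{\rm Ch}<D_{1/2}\le2D_{\rm Ch}.
$$

In this model, redrawing therefore always loses an exponential factor. The contrast is stronger when proposals are the expensive resource. We have $\psi(v)\ge-(1-v)\mathrm{KL}(\nu\|\mu)$, so if $a>\mathrm{KL}(\nu\|\mu)$, then *every* $b>0$ suffices for PEx²MCMC. Ex²MCMC still needs $b\ge D_{1/2}$.

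**Gaussian modes.** For $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(\delta,1)$, we have $\psi(v)=-Dv(1-v)$ with $D=\delta^2/2$. The condition $\Phi(a,b)>0$ becomes $\sqrt a+\sqrt b>\sqrt D$. The table lists the cost exponents for this pair and for the pair used in the Gaussian experiment of [1]. The first column is $\mathrm{KL}(\mu\|\nu)$, by [8].

| $\mu=\mathcal N(0,1)$ | Importance sampling | Ex²MCMC (at least) | PEx²MCMC |
|---|---|---|---|
| $\nu=\mathcal N(\delta,1)$ | $D$ | $D/2$ | $D/4$ |
| $\nu=\mathcal N(0,2)$ | $0.0966$ | $0.0589$ | $0.0298$ |

## 6 Conclusions and further research directions

Given a budget of proposals, one can draw them all at the start and never replace them. This is optimal in the sense of Theorem 3, and it can reduce the cost of Ex²MCMC to its square root. The price is the storage of the pool, and the cost remains exponential in $d$ when the proposal makes a fixed error per coordinate.

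Our lower bounds treat $\lambda$ and $\mathsf R$ as black boxes. They do not restrict methods that retrain the proposal or exploit the geometry of $\mathbb X$. For kernels other than (3), they also leave room for annealing methods that violate (2). Combining a persistent pool with a proposal learned during the run is a natural next question.

## A Proofs of Section 2

### A.1 The chain on pools

Let $\mathsf R^*$ be the time reversal of $\mathsf R$ under $\pi$, and set $\mathsf S=(\mathsf R+\mathsf R^*)/2$. The kernels $\mathsf R$ and $\mathsf R^*$ have the same form $\mathcal E$. For a pool $x=x^{1:N}$, write

$$
\bar w(x)=\frac1N\sum_iw(x^i),\qquad
\Pi h(x)=\frac{\sum_iw(x^i)h(x^i)}{\sum_iw(x^i)},\qquad
\boldsymbol\pi=\bar w\,\lambda^{\otimes N}.
$$

Then $\boldsymbol\pi(\Pi h)=\pi(h)$. The kernel $\mathbf R$ of the pool $X_k=X_k^{1:N}$ satisfies

$$
\boldsymbol\pi(\mathrm dx)\mathbf R(x,\mathrm dy)=\frac1N\sum_i\pi(\mathrm dx^i)\mathsf R(x^i,\mathrm dy^i)\prod_{\ell\ne i}\lambda(\mathrm dx^\ell)\delta_{x^\ell}(\mathrm dy^\ell).
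\tag{5}
$$

Hence $\boldsymbol\pi$ is invariant, and the time reversal of $\mathbf R$ is the pool kernel built from $\mathsf R^*$. Up to a random relabelling of the particles, the warm start has law $\boldsymbol\pi$. In particular, the warm estimator is unbiased and satisfies (2).

In this appendix, $\mathbb P$ and $\mathbb E$ refer to the start $\boldsymbol\pi$, and $\mathbb P^\circ$ and $\mathbb E^\circ$ to the cold start. Put

$$
a_k=\frac1{\bar w(X_k)},\qquad
H_n=\frac1T\sum_{k=n}^{n+T-1}a_k,\qquad
e_n=\frac1T\sum_{k=n}^{n+T-1}\Pi\bar f(X_k).
$$

Then $\mathrm d\mathbb P^\circ=a_0\,\mathrm d\mathbb P$ and $e_0=\widehat\pi(f)-\pi(f)$.

### A.2 Proof of Theorem 1

We begin with three lemmas.

**Lemma 6.** *For $h\in L^2(\pi)$ there is $g\in\mathcal H$ such that $\|g\|^2=\pi(hg)=\sigma^2(h)$ and, almost everywhere,*

$$
h=g+T(I-\mathsf S)g+Ng/w .
\tag{6}
$$

*Proof.* Since $\mathcal E(g)\le2\pi(g^2)$, the space $\mathcal H$ is a Hilbert space under $\|\cdot\|$. Its inner product is $\pi(g\phi)+T\pi(\phi(I-\mathsf S)g)+N\lambda(g\phi)$. Let $g$ be the Riesz representative of $\phi\mapsto\pi(h\phi)$. As $g/w\in L^1(\pi)$, testing against bounded $\phi$ gives (6). ∎

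**Lemma 7.** $\mathbb E\big[\max_{0\le n<T}e_n^2\,\mathbf 1\{H_n\le40\}\big]\le300\,\sigma^2(\bar f)$.

*Proof.* Apply Lemma 6 to $h=\bar f$, and set $G(x)=\sum_ig(x^i)$. Integrating (6) against $\pi$ gives $N\lambda(g)=-\pi(g)$. Applying $\Pi$ to (6) gives

$$
\Pi\bar f=\Pi g+T\,\Pi(I-\mathsf S)g+G/\bar w .
$$

Split $e_n=e_n^{(1)}+e_n^{(2)}+e_n^{(3)}$ accordingly.

*First term.* By Jensen's inequality, $\max_n(e_n^{(1)})^2\le T^{-1}\sum_{k<2T}\Pi(g^2)(X_k)$. The right side has mean $2\pi(g^2)$.

*Second term.* Let $\Delta_k=G(X_{k+1})-G(X_k)$. By (5), $\mathbb E\Delta_k^2=2\mathcal E(g)$. Put $b_k=\Pi(I-\mathsf R)g(X_k)$ and $b_k^*=\Pi(I-\mathsf R^*)g(X_k)$. Then

$$
b_k=-\mathbb E[\Delta_k\mid X_k],\qquad b_{k+1}^*=\mathbb E[\Delta_k\mid X_{k+1}].
$$

Thus the $D_k=\Delta_k+b_k$ are martingale differences, and the $D_k^*=b_{k+1}^*-\Delta_k$ are martingale differences in reversed time. Each of $D_k$, $D_k^*$ and $b_k^*$ has second moment at most $2\mathcal E(g)$. Moreover,

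$$
2e_n^{(2)}=\sum_{k=n}^{n+T-1}(b_k+b_k^*)=\sum_{k=n}^{n+T-1}D_k+\sum_{k=n}^{n+T-1}D_k^*+b_n^*-b_{n+T}^* .
$$

Let $s^2=4T\mathcal E(g)$. Each sum on the right is a difference of two values of a martingale with at most $2T$ steps. By Doob's inequality, the maximum of its absolute value over $n<T$ has $L^2$ norm at most $4s$. Also $\mathbb E\max_{k<2T}(b_k^*)^2\le s^2$. Hence

$$
\mathbb E\max_n(e_n^{(2)})^2\le(5s)^2=100\,T\mathcal E(g).
$$

*Third term.* By Cauchy–Schwarz, $(e_n^{(3)})^2\le H_n\,T^{-1}\sum_{k<2T}a_kG(X_k)^2$. Furthermore,

$$
\mathbb E[a_kG(X_k)^2]=\lambda^{\otimes N}(G^2)\le N\lambda(g^2)+\{N\lambda(g)\}^2\le N\lambda(g^2)+\pi(g^2).
$$

The expectation in the lemma is therefore at most $3\{82\,\pi(g^2)+100\,T\mathcal E(g)+80\,N\lambda(g^2)\}\le300\|g\|^2$. ∎

**Lemma 8.** $\mathbb P^\circ(H_0>20)\le122\,e^{-1/(40\varepsilon)}$.

*Proof.* The bound exceeds $1$ if $\varepsilon>1/192$, so assume $\varepsilon\le1/192$. Set $u=10T/N$. We embed the algorithm in continuous time, where the particles become independent.

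*Step 1: one particle.* Let $(\xi_t)$ start from $\lambda$ and, when at $x$, jump at rate $w(x)$ according to $\mathsf R(x,\cdot)$. Jumps from $x$ to $x$ are counted. Along a stationary $\mathsf R$-chain, the sum of the values of $1/w$ diverges by Poincaré recurrence. Since $\lambda\ll\pi$, the process does not explode.

Consider paths on $[0,u]$ with $n\ge1$ jumps, at times $t_1<\dots<t_n$ and through states $x_0,\dots,x_n$. Their law is

$$
\pi(\mathrm dx_0)\prod_{i=1}^n\mathsf R(x_{i-1},\mathrm dx_i)\;\prod_{i=1}^{n-1}w(x_i)\;\exp\Big(-\int_0^uw(\xi_t)\,\mathrm dt\Big)\,\mathrm dt_1\cdots\mathrm dt_n .
$$

Reversing time only replaces $\mathsf R$ by $\mathsf R^*$ in this expression, and paths without jumps are unaffected. The reversed path is thus the same process built from $\mathsf R^*$ and started from $\lambda$. This holds for every horizon, so $\xi_t\sim\lambda$ for all $t$.

For $g\in\mathcal H$, the variable

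$$
g(\xi_u)-g(\xi_0)+\int_0^u\{w(I-\mathsf R)g\}(\xi_t)\,\mathrm dt
$$

is the compensated sum of the jumps of $g(\xi)$. Its second moment is therefore $2u\,\mathcal E(g)$. The same holds for the reversed path with $\mathsf R^*$. Averaging the two variables cancels the boundary terms and gives

$$
\mathbb E^\circ\Big[\Big(\int_0^u\{w(I-\mathsf S)g\}(\xi_t)\,\mathrm dt\Big)^2\Big]\le2u\,\mathcal E(g).
\tag{7}
$$

*Step 2: a truncated moment.* Let $V=\int_0^uw(\xi_t)\,\mathrm dt$, which has mean $u$. Apply Lemma 6 to $h=1$, so that $\|g\|^2=\varepsilon$. Multiplying (6) by $w$ gives $V=V_1+V_2$, where

$$
V_1=\int_0^u(wg)(\xi_t)\,\mathrm dt,\qquad V_2=\int_0^u\{Tw(I-\mathsf S)g+Ng\}(\xi_t)\,\mathrm dt .
$$

By (7), stationarity and $Nu=10T$,

$$
\mathbb E^\circ V_2^2\le\Big(T\sqrt{2u\,\mathcal E(g)}+Nu\sqrt{\lambda(g^2)}\Big)^2\le12\,uT\{T\mathcal E(g)+N\lambda(g^2)\}.
$$

Put $Q=\int_0^u(wg^2)(\xi_t)\,\mathrm dt$, so that $V_1^2\le VQ$ and $\mathbb E^\circ Q=u\,\pi(g^2)$. If $V_1\ge V/2$, then $V\le4Q$. Otherwise $V^2\le4V_2^2$. Hence

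$$
\mathbb E^\circ[V\min(V,T)]\le4T\,\mathbb E^\circ Q+4\,\mathbb E^\circ V_2^2\le48\,uT\varepsilon .
$$

*Step 3: independent particles.* Take $N$ independent copies of $\xi$, and let $U$ be the sum of their variables $V$. For $z\ge0$ we have $e^{-z}\le1-z+\min(z,z^2/2)$. So for $\theta\ge2/T$,

$$
\mathbb E^\circ e^{-\theta V}\le1-\theta u+24\,\theta^2uT\varepsilon .
$$

Choosing $\theta T=1/(96\varepsilon)\ge2$ yields

$$
\mathbb P^\circ(U\le5T)\le\exp(-5\theta T+240\,\theta^2T^2\varepsilon)\le e^{-1/(40\varepsilon)} .
$$

*Step 4: back to the algorithm.* The next copy to jump is chosen with probability proportional to its weight. The jump chain of the system is therefore Algorithm 1 with the cold start. Its holding times are $E_ka_k/N$, where the $E_k$ are independent standard exponentials, independent of the jump chain.

Let $\tau=\sum_{k<T}E_ka_k/N$ and $\Gamma=\sum_{k<T}E_k$. The total weight integrated up to time $\tau$ equals $\Gamma$. Hence $U\le\Gamma$ on $\{\tau>u\}$.

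Condition on a jump chain with $H_0>20$. Then $\tau$ has mean larger than $2u$, and its variance is at most its squared mean. By the Paley–Zygmund inequality, $\tau>u$ with probability at least $1/8$. By Chebyshev's inequality, $\Gamma>5T$ with probability at most $1/16$. It follows that $\mathbb P^\circ(H_0>20)\le16\,\mathbb P^\circ(U\le5T)$, and Step 3 concludes. ∎

*Proof of Theorem 1.* Note that $|e_0|\le\operatorname{osc}(f)$.

*Cold start.* We have $\sum_{n<T}a_n\mathbf 1\{H_n\le40\}\le40T$. Indeed, if $n_0$ is the first contributing index, the sum is at most $TH_{n_0}$. By stationarity under $\mathbb P$ and Lemma 7,

$$
\mathbb E^\circ\big[e_0^2\mathbf 1\{H_0\le40\}\big]=\frac1T\,\mathbb E\sum_{n<T}a_ne_n^2\,\mathbf 1\{H_n\le40\}\le12000\,\sigma^2(\bar f).
$$

Lemma 8 bounds the probability of the complementary event.

*Warm start.* By Lemma 7, it suffices to bound $\mathbb P(H_0>40)$. On this event, let $n_1<T$ be the first index with $\sum_{k\le n_1}a_k>20T$. For every $n\le n_1$ we have $TH_n\ge\sum_{k=n}^{T-1}a_k>20T$. Hence

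$$
20\,\mathbb P(H_0>40)\le\frac1T\,\mathbb E\sum_{n<T}a_n\mathbf 1\{H_n>20\}=\mathbb P^\circ(H_0>20),
$$

and Lemma 8 applies again.

This proves the first inequality in (1) with $C=12000$. For the second, replacing $g$ by $|g|$ does not increase the norm, so $\sigma^2(\bar f)\le\operatorname{osc}(f)^2\varepsilon$. Also $e^{-1/(40\varepsilon)}\le40\varepsilon$. ∎

### A.3 Proof of Corollary 2

Let $g\in\mathcal H$ and $c_j=\pi_j(g)$. For $\alpha,\beta>0$ and real $z,c$, we have $\alpha(z-c)^2+\beta z^2\ge c^2\alpha\beta/(\alpha+\beta)$. Together with A1, this gives

$$
\|g\|^2\ge\sum_jp_j\Big[c_j^2+\pi_j\Big(\gamma T(g-c_j)^2+\frac Nw\,g^2\Big)\Big]\ge\sum_jp_jc_j^2(1+\Omega_j).
$$

Since $\pi(g)=\sum_jp_jc_j$, the claim follows from Cauchy–Schwarz. ∎

## B Proof of Theorem 3

Assume $\sigma>0$, and let $g$ be given by Lemma 6 for $\bar f$. Its positive and negative parts satisfy $\|g_+\|^2+\|g_-\|^2\le\sigma^2$ and $|\pi(\bar fg_+)|+|\pi(\bar fg_-)|\ge\sigma^2$. Normalizing one of them gives $\phi\ge0$ with

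$$
\|\phi\|=1,\qquad|\pi(\bar f\phi)|\ge\sigma/\sqrt2 .
$$

**The perturbed instance.** For $0<\theta\le1$, let $h=1+\theta\phi$ and $\lambda'=h\lambda/\lambda(h)$. The weight function is unchanged, so $\pi'=h\pi/\pi(h)$. The $\chi^2$ bounds follow from $\pi(\phi^2)\le1$ and $\lambda(\phi^2)\le1/N$. Moreover,

$$
\Delta:=|\pi'(f)-\pi(f)|=\frac{\theta\,|\pi(\bar f\phi)|}{1+\theta\pi(\phi)}\ge\frac{\theta\sigma}{\sqrt2\,(1+\theta)} .
\tag{8}
$$

Let $\mathsf R'$ propose $y\sim\mathsf R(x,\cdot)$ and accept it with probability $1\wedge\{h(y)/h(x)\}$. This kernel is lazy and $\pi'$-reversible.

**Information in one call.** The second derivative of $-\log$ is at most $1$ on $[1,\infty)$. For any law $\rho$ with $\rho(\phi^2)<\infty$, Taylor's formula therefore gives

$$
\mathrm{KL}\big(\rho\,\|\,h\rho/\rho(h)\big)=\log\rho(h)-\rho(\log h)\le\tfrac12\theta^2\operatorname{Var}_\rho(\phi).
\tag{9}
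$$

For a local call at $x$, put

$$
r=\mathsf R(x,\{x\}),\qquad\ell(y)=\{\log h(x)-\log h(y)\}_+,\qquad\eta=\int(1-e^{-\ell(y)})\,\mathsf R(x,\mathrm dy).
$$

As $\ell(x)=0$, we have $\eta^2\le(1-r)\,\mathsf R\ell^2(x)$. Using $\log(1+z)\ge z-z^2/2$, $\ell-1+e^{-\ell}\le\ell^2/2$ and $r\ge1/2$, we get

$$
\mathrm{KL}\big(\mathsf R(x,\cdot)\,\|\,\mathsf R'(x,\cdot)\big)=\mathsf R\ell(x)-r\log\Big(1+\frac\eta r\Big)\le\mathsf R\ell(x)-\eta+\frac{\eta^2}{2r}\le\mathsf R\ell^2(x).
$$

Now $\ell(y)\le\theta\{\phi(x)-\phi(y)\}_+$. By reversibility, the integral of this divergence against $\pi(\mathrm dx)$ is at most $\theta^2\mathcal E(\phi)$.

Let $P$ and $P'$ be the laws, under the two instances, of everything the algorithm observes, including its own randomness. Apply the chain rule for relative entropy to the first $n$ calls and let $n\to\infty$. With (2) and (9), this gives

$$
\mathrm{KL}(P\|P')\le\theta^2\{\pi(\phi^2)+N\lambda(\phi^2)+T\mathcal E(\phi)\}=\theta^2 .
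\tag{10}
$$

**Proof of (i).** Let $Z=F-\pi(f)$. By unbiasedness, Cauchy–Schwarz and $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2\le\mathrm{KL}(P\|P')$,

$$
\Delta^2=\Big(\int Z\,(\mathrm dP'-\mathrm dP)\Big)^2\le2\theta^2\{P(Z^2)+P'(Z^2)\}.
$$

As $\theta\to0$, $P'\to P$ in total variation. Since $Z$ is bounded, $P'(Z^2)\to P(Z^2)=\operatorname{Var}(F)$. Dividing by $\theta^2$ and using (8) gives $\sigma^2/2\le4\operatorname{Var}(F)$.

**Proof of (ii).** Take $\theta=1$. Pointwise, $\{F-\pi(f)\}^2+\{F-\pi'(f)\}^2\ge\Delta^2/2$. By Pinsker's inequality, the larger of the two mean squared errors is at least

$$
\frac{\Delta^2}4\int\mathrm dP\wedge\mathrm dP'\ge\frac{\sigma^2}{32}\Big(1-\frac1{\sqrt2}\Big)\ge\frac{\sigma^2}{110}.
$$

**Proof of (iii).** Define $\mathsf R'$ instead by (3), with $\pi'$ in place of $\pi$. Write $\pi_j=\pi(\cdot\mid A_j)$ and $p_*=\min_jp_j$, and note that $\mathcal E(\phi)=\gamma\sum_jp_j\operatorname{Var}_{\pi_j}(\phi)$. By convexity of KL and (9), a call at any $x\in A_j$ contributes at most

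$$
\gamma\theta^2\operatorname{Var}_{\pi_j}(\phi)\le\theta^2\mathcal E(\phi)/p_* .
$$

Thus (10) holds with right side $\theta^2/p_*$, wherever the calls are made. Take $\theta=\sqrt{p_*}$ and argue as in (ii). ∎

## C Proofs of Section 5

### C.1 Proof of Proposition 4

At stationarity, the current state $X\sim\pi$ is independent of any fresh candidate $Y\sim\lambda$. This candidate is selected with probability at most

$$
\mathbb E\,\frac{w(Y)}{w(X)+w(Y)}\le\frac12\,\mathbb E\sqrt{\frac{w(Y)}{w(X)}}=\frac12\lambda(\sqrt w)^2 .
$$

Each local step changes $\mathbf 1_A$ with probability $2\mathcal E(\mathbf 1_A)$. The probability that $\mathbf 1_A$ ever changes is thus at most $\kappa=\frac12N\lambda(\sqrt w)^2+2T\mathcal E(\mathbf 1_A)$.

If $Y_0$ is the initial state, it follows that $\mathbb E|\widehat p-\mathbf 1_A(Y_0)|\le\kappa$. This also holds for weighted pools, because the weight of $A$ in a pool is the conditional probability of selecting a point of $A$. Finally, $|x^2-y^2|\le2|x-y|$ on $[-1,1]$, so the mean squared error is at least $\pi(A)\pi(A^c)-2\kappa$. ∎

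### C.2 Proof of Theorem 5

We first show that $\Omega_j=e^{d\Phi(a,b)+o(d)}$, by Chernoff's classical tilting argument. Let $L(y)=\sum_{i=1}^d\log(\mathrm d\nu/\mathrm d\mu)(y_i)$. On mode $j$ we have $1/w=(q_j/p_j)e^L$, so

$$
\Omega_j=e^{o(d)}\int\min(e^{ad},e^{bd+L})\,\mathrm d\mu^{\otimes d}.
$$

Let $v$ attain the minimum defining $\Phi$. Set $\rho=e^{-\psi(v)}(\mathrm d\nu/\mathrm d\mu)^v\mu$ and $\Lambda=(b-a)d+L$. The integral equals

$$
e^{d\Phi(a,b)}\int\min\big(e^{-v\Lambda},e^{(1-v)\Lambda}\big)\,\mathrm d\rho^{\otimes d}.
$$

The last integrand is at most $1$. Under $\rho^{\otimes d}$, the ratio $\Lambda/d$ converges in probability to $b-a+\psi'(v)$, which is finite by the KL assumption. By optimality of $v$, this limit is zero if $0<v<1$, nonnegative if $v=0$, and nonpositive if $v=1$. In each case, for every $\eta>0$ the integrand exceeds $e^{-\eta d}$ with probability tending to one. This proves the claim.

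Part (i) now follows from Theorem 1 and Corollary 2.

For (ii), we have $\Omega:=\sum_jp_j\Omega_j\to0$ and $\gamma T\to\infty$. Take $g=\gamma T/(\gamma T+N/w)$. For the kernel (3), $\mathcal E(g)\le\gamma\,\pi((1-g)^2)$. Therefore

$$
\|g\|^2\le1+\pi\Big(\gamma T(1-g)^2+\frac Nw\,g^2\Big)=1+\Omega,\qquad\pi(g)=1-\frac{\Omega}{\gamma T}.
$$

Hence $\varepsilon\to1$. We conclude by (4), with $A$ the first mode, and Theorem 3(iii).

For (iii), the first mode $A$ has $\mathcal E(\mathbf 1_A)=0$, and

$$
\lambda(\sqrt w)^2=\Big(\sum_j\sqrt{p_jq_j}\Big)^2e^{-dD_{1/2}}\le e^{-dD_{1/2}} .
$$

The result follows from Proposition 4. ∎
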